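# Vote-preserving Functions: When the Analogical Extension of a Random Sample Is Error-free

Claude

*Autonomous unpublished manuscript*

## Abstract

A training set can be enlarged by completing analogical proportions and labeling each new example by majority vote. This procedure is known to be error-free for every sample exactly when the labeling function is affine. Yet it also performs well on functions that are far from affine, and guarantees explaining this behavior have been lacking. We describe the Boolean functions for which the vote succeeds. In dimension $m$, a random sample needs on the order of $m^{1/3}(8/3)^{m/3}$ examples for its extension to cover the universe. We prove that a sample of this order yields a complete and error-free extension if and only if the function is built from a finite abelian group of bounded size and passes an explicit finite test. Every finite abelian group can be used in such a construction. We also prove a dichotomy for learning curves: an error rate that decreases faster than the inverse square of the number of voters must decrease exponentially, and the same functions account for this case.

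## 1 Introduction

An analogical proportion is a statement "$\mathbf a$ is to $\mathbf b$ as $\mathbf c$ is to $\mathbf d$". When three labeled examples can be completed into a proportion, they suggest a label for the fourth item. This idea has been used to enlarge small training sets [Bayoudh *et al.*, 2007], and it underlies analogical classifiers [Hug *et al.*, 2016]. Different triples may suggest different labels, so the decision is taken by majority vote.

[Couceiro *et al.*, 2017] proved that no triple is ever wrong if and only if the labeling function is affine. Their experiments also showed that this is only part of the story. On three benchmarks, between 69% and 87% of the individual suggestions were right, whereas the vote was right at least 96% of the time. They asked for theoretical guarantees on the vote, and for the dependence of its quality on the function and on the sample size.

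We answer these questions in the Boolean setting, for large dimension $m$. The relevant functions have the form

$$f(\mathbf x)=g(w_1x_1+\dots+w_mx_m),\tag{1}$$

where the weights $w_i$ lie in a finite abelian group $G$ whose size does not depend on $m$. Affine functions correspond to $G=\mathbb Z_2$. There are three main results.

1. A function that wins the vote at every point by a fixed margin has the form (1). More precisely, it comes from one of finitely many *winning templates* (Proposition 2).
2. These are exactly the functions that can be reconstructed without error from random samples of the smallest possible order of magnitude (Proposition 4).
3. Up to a vanishing fraction of the labels, they are also exactly the functions with an exponentially decreasing learning curve. All other curves are at best polynomial (Proposition 5).

Section 2 reviews earlier guarantees and the tools that we borrow. Section 3 defines the margin of the vote and the vote-preserving functions. Section 4 describes these functions, and Section 5 derives the results on random samples.

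## 2 Guarantees for Analogical Extension

Earlier guarantees are of two kinds.

1. One may require every triple to be right. This gives the Analogy Preserving (AP) functions of [Couceiro *et al.*, 2017], their nominal counterparts [Couceiro *et al.*, 2020], and a Galois theory covering other models of analogy [Couceiro and Lehtonen, 2024]. The vote plays no role here, since it is unanimous.
2. One may assume that the function is close to an AP function. [Couceiro *et al.*, 2018] bound the error in terms of the distance to the affine class. [Cunha *et al.*, 2026] give a counterexample to one form of that bound, and prove bounds of the same type for regression.

Neither kind explains a successful vote on a function that is far from affine, or says what such a success implies about the function.

Outside analogical reasoning, the closest notion is that of a self-predicting function, which agrees with the sign of its own noisy average [Weinberger and Shayevitz, 2018]. That condition involves a linear operator, whereas the analogical vote is cubic. Our description is similar in spirit to the quantitative idempotent theorem [Green and Sanders, 2008], where an analytic bound forces exact algebraic structure.

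Our main external tool is the inverse theorem of [Bhangale *et al.*, 2024], stated in Section 4.2. It provides a small correlation with a product function times a low-degree function, and such functions need not come from a finite group. Our task is to pass from this to an exact formula over a bounded group. We also borrow the use of hypercontractivity to analyze correction by majority [Gopalan *et al.*, 2016], the greedy decomposition of [Frieze and Kannan, 1999], and the principle that smoothness upgrades a central limit theorem to a local one (see [Röllin and Ross, 2015]).

## 3 Analogical Proportions and the Majority Vote

Let $\mathbb B=\{0,1\}$. Labels are written $\pm1$, so a Boolean function is a map $f\colon\mathbb B^m\to\{-1,1\}$. Probabilities and norms on $\mathbb B^m$ refer to the uniform distribution, and $\operatorname{dist}(f,g)=P[f(\mathbf x)\ne g(\mathbf x)]$.

### 3.1 Analogical Proportions

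We use the Standard modeling [Miclet and Prade, 2009], in which $\mathbf a:\mathbf b::\mathbf c:\mathbf d$ means that $\mathbf a-\mathbf b=\mathbf c-\mathbf d$ in $\mathbb Z^m$. Each component thus follows one of the six patterns

$$0000,\quad1111,\quad0011,\quad1100,\quad0101,\quad1010.$$

A **triple for $\mathbf x$** is a triple with $\mathbf a:\mathbf b::\mathbf c:\mathbf x$. There are $3^m$ of them. To draw one uniformly, we choose $(a_i,b_i,c_i)$ independently for each $i$ among

$$(x_i,x_i,x_i),\qquad(\neg x_i,\neg x_i,x_i),\qquad(\neg x_i,x_i,\neg x_i).$$

A triple with labels $\alpha,\beta,\delta$ votes for $\beta+\delta-\alpha$ if this number is $\pm1$. Otherwise the analogical equation on the labels has no solution, and the triple abstains. Counting an abstention as $0$, its vote is

$$W(\alpha,\beta,\delta)=\tfrac14\,(3\alpha\beta\delta+\beta+\delta-\alpha).\tag{2}$$

### 3.2 Extending a Random Sample

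Let $S\subseteq\mathbb B^m$ be a sample labeled by $f$. Its **analogical extension** consists of $S$ and of all points that receive a nonzero vote from some triple in $S^3$. Each new point gets the majority label, ties being broken by independent fair coins. A point is **recovered** if it lies in the extension and has its true label. We say that $S$ **reconstructs** $f$ if every point is recovered.

A **random sample of intensity $\lambda$** contains each point independently with probability

$$p=(2\lambda/3^m)^{1/3}.$$

Its expected size is $(2\lambda)^{1/3}(8/3)^{m/3}$. If triples that differ by exchanging $\mathbf b$ and $\mathbf c$ are identified, a point outside $S$ has about $\lambda$ triples in $S^3$ on average.

### 3.3 Vote-preserving Functions

For a uniformly drawn triple for $\mathbf x$, put

$$V_f(\mathbf x)=E\,W\big(f(\mathbf a),f(\mathbf b),f(\mathbf c)\big),\qquad M_f(\mathbf x)=f(\mathbf x)V_f(\mathbf x).$$

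The **margin** $M_f(\mathbf x)$ is the proportion of right triples minus the proportion of wrong ones. We write $\eta_f(\gamma)=P[M_f(\mathbf x)<\gamma]$. Throughout, $0<\gamma\le1$.

**Definition 1.** *A function $f$ is **$\gamma$-Vote Preserving** ($\gamma$-VP) if $M_f(\mathbf x)\ge\gamma$ for all $\mathbf x$.*

The conjunction of two variables is not AP, but it is $\frac59$-VP. Indeed, seven of the nine triples for any point have $\mathbf b=\mathbf x$ or $\mathbf c=\mathbf x$, and such triples are always right. In contrast, the conjunction of four variables loses the vote at $(1,1,1,1)$ by 31 to 50.

**Problem 1.** *Describe the functions that are VP with a margin independent of the dimension.*

## 4 The Class of VP Functions

We first construct VP functions, and then show that the construction gives all of them.

### 4.1 Templates

The **index** of $f$ is the least order of an abelian group over which $f$ has the form (1). It is at most $2^m$.

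A **template** $T=(s,G,g)$ consists of an integer $s\ge0$, a finite abelian group $G$, and a map $g\colon\mathbb B^s\times G\to\{-1,1\}$. Its size is $|T|=2^s|G|$. Its vote is

$$V_T(\mathbf u,z)=E\,W\big(g(\mathbf a,z'+z''-z),\ g(\mathbf b,z'),\ g(\mathbf c,z'')\big),$$

where $(\mathbf a,\mathbf b,\mathbf c)$ is a uniform triple for $\mathbf u$, and $z',z''$ are uniform in $G$, all independent. Its margin is $\gamma(T)=\min gV_T$, and $T$ is **winning** if $\gamma(T)>0$. This is a finite test that does not involve $m$.

An **instance** of $T$ is a function

$$h(\mathbf x)=g(\mathbf x_J,\varphi(\mathbf x)),\qquad\varphi(\mathbf x)=\sum_{i\notin J}w_ix_i,$$

where $J$ is a list of $s$ distinct variables and $w_i\in G$. The instance has **width** $N$ if the elements that occur at least $N$ times among the $w_i$ generate $G$.

**Property 1.** *If $h$ is an instance of $T$ of width $N$, then for every $\mathbf x$,*

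$$|V_h(\mathbf x)-V_T(\mathbf x_J,\varphi(\mathbf x))|\le|G|\,e^{-N/|G|^2}.$$

*For uniform $\mathbf x$, the law of $(\mathbf x_J,\varphi(\mathbf x))$ tends to the uniform law as $N\to\infty$.*

*Proof.* Fix $\mathbf x$ and draw a triple for it. Let $(\chi,\psi)$ be a nontrivial character of $G^2$. Some weight $w$ occurring at least $N$ times has $(\chi(w),\psi(w))\ne(1,1)$. Each occurrence contributes to $E[\chi(\varphi(\mathbf b))\psi(\varphi(\mathbf c))]$ a factor of modulus

$$\tfrac13|1+\chi(w)+\psi(w)|\le\tfrac13\big(1+2\cos(\pi/|G|)\big)\le e^{-1/|G|^2}.$$

By Parseval and Cauchy–Schwarz, the law of $(\varphi(\mathbf b),\varphi(\mathbf c))$ is within $|G|e^{-N/|G|^2}$ of uniform in $\ell^1$. This pair is independent of the components in $J$, and $\varphi(\mathbf a)=\varphi(\mathbf b)+\varphi(\mathbf c)-\varphi(\mathbf x)$. This proves the first claim. The second follows because $\mathbf b$ is uniform when $\mathbf x$ is. □

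An instance of a winning template is **wide** if it has width $N\ge|G|^2\ln(2|G|/\gamma(T))$. By Property 1, wide instances are $\gamma(T)/2$-VP.

For example, let $s=0$, $G=\mathbb Z_3$, and $g(z)=1$ iff $z=0$. For each $z$, five of the nine pairs $(z',z'')$ are right, two are wrong and two abstain. Hence the function $\mathrm{MOD}_3$, which tests whether $3$ divides $x_1+\dots+x_m$, has margin $\frac13+o(1)$ everywhere.

### 4.2 Approximate Symmetries

We now turn to the converse. The first observation is that functions with a good margin are isolated from each other.

**Property 2.** *Let $d=\operatorname{dist}(f,g)$. For every $\theta>0$,*

$$P\big[|V_f-V_g|\ge\theta\big]\le(6/\theta)^4d^3.\tag{3}$$

*Consequently:*

*(a) if $\eta_f(\gamma),\eta_g(\gamma)\le\eta$, then $d\le4\eta$ or $d>\gamma^2/13$;*

*(b) if $d\le\gamma^2/144$, then $\eta_g(\gamma/2)\le\eta_f(\gamma)+2d$.*

*Proof.* Let $A=\{f\ne g\}$. Let $\mathcal N$ be the operator that averages over independent negations of the variables, each with probability $\frac13$. The votes of a triple for $f$ and for $g$ differ by at most $2$, and they differ only if the triple meets $A$. Therefore

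$$|V_f-V_g|(\mathbf x)\le4\,\mathcal N1_A(\mathbf x)+2\,\mathcal N1_A(\neg\mathbf x).$$

The hypercontractive inequality gives $\|\mathcal Nv\|_4\le\|v\|_{4/3}$ for all $v$ [O'Donnell, 2014]. Thus $\|V_f-V_g\|_4\le6d^{3/4}$, and Markov's inequality yields (3).

In (a), we have $|V_f-V_g|\ge2\gamma$ on a set of measure at least $d-2\eta$. If $d>4\eta$, then (3) gives $d/2<81d^3/\gamma^4$, so $d>\gamma^2/13$. For (b), apply (3) with $\theta=\gamma/2$, whose right-hand side is then at most $d$, and discard $A$. □

A **symmetry** of $\mathbb B^m$ is a map $\sigma$ that permutes the variables and negates some of them. Symmetries preserve proportions, so $M_{f\circ\sigma}=M_f\circ\sigma$. Define

$$H_\gamma(f)=\{\sigma:\operatorname{dist}(f,f\circ\sigma)\le\gamma^2/13\}.$$

**Property 3.** *If $\eta_f(\gamma)\le\gamma^2/200$, then $H_\gamma(f)$ is a group, and all its elements satisfy $\operatorname{dist}(f,f\circ\sigma)\le4\eta_f(\gamma)$.*

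*Proof.* The bound is Property 2(a). A product of two elements therefore moves $f$ by at most $8\eta_f(\gamma)\le\gamma^2/13$. □

Errors thus do not accumulate, however many approximate symmetries we compose. To show that there are many such symmetries, we use the following result.

**Inverse theorem** [Bhangale *et al.*, 2024, Theorem 1]. *Let $\mu$ be a distribution on a product of three finite sets, such that the support of each pairwise marginal is a connected bipartite graph. For every $\varepsilon>0$ there are $D$ and $\delta>0$, independent of $m$, with the following property. If $v_1,v_2,v_3$ have modulus at most $1$ and $|E_{\mu^{\otimes m}}[v_1(\mathbf x)v_2(\mathbf y)v_3(\mathbf z)]|\ge\varepsilon$, then $|\langle v_1,L\Pi\rangle|\ge\delta$ for some complex function $L$ of degree at most $D$ with $\|L\|_2\le1$, and some $\Pi(\mathbf x)=\prod_i\Pi_i(x_i)$ with $|\Pi_i|\equiv1$. The norm and the inner product refer to the first marginal.*

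**Property 4.** *There is an integer $R(\gamma)$ such that, whenever $\eta_f(\gamma)\le\gamma^2/200$, the variables of $f$ can be split into at most $R(\gamma)$ classes with every transposition inside a class belonging to $H_\gamma(f)$.*

*Proof.* We first show that transpositions outside $H_\gamma(f)$ are detected by the inverse theorem. Let $\sigma$ be one, and put $g=f\circ\sigma$, $v=(f-g)/2$ and $d=\operatorname{dist}(f,g)>\gamma^2/13$. Then

$$E|V_f-V_g|\ge2\gamma\big(d-2\eta_f(\gamma)\big)\ge\gamma^3/13.$$

Replace $f$ by $g$ in the three arguments of (2), one at a time. This writes $V_f-V_g$ as a linear combination of terms $E[v_1(\mathbf a)v_2(\mathbf b)v_3(\mathbf c)\mid\mathbf x]$, with coefficients of total absolute value $6$. In each term, one function is $v$ and the others have modulus at most $1$. Taking $v_4=\operatorname{sign}(V_f-V_g)$, we find a term with

$$|E[v_1(\mathbf a)v_2(\mathbf b)v_3(\mathbf c)v_4(\mathbf x)]|\ge\gamma^3/78.$$

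The components of $(\mathbf a,\mathbf b,\mathbf c,\mathbf x)$ are independent and uniform on the six patterns. This law is unchanged by passing to $(\mathbf b,\mathbf a,\mathbf x,\mathbf c)$ or $(\mathbf c,\mathbf x,\mathbf a,\mathbf b)$, so we may assume that $v_1=v$.

Regard $(c_i,x_i)$ as a single symbol. The pair $(a_i,b_i)$ has full support. The symbol $(0,0)$ occurs with both values of $a_i$ and with both values of $b_i$, so the other two marginals are also connected. The inverse theorem gives $D$ and $\delta\le1$, depending only on $\gamma$, such that

$$|\langle(f-f\circ\sigma)/2,\phi\rangle|\ge\delta\quad\text{for some }\phi\in\mathcal D.\tag{4}$$

Here $\mathcal D$ is the set of all functions $L\Pi$ as in the theorem. It is closed under permutations of the variables, and its members have norm at most $1$.

Next we decompose $f$, independently of $\sigma$. Start from $\rho=f$. As long as some $\phi\in\mathcal D$ has $|\langle\rho,\phi\rangle|\ge\delta/2$, subtract $\langle\rho,\phi\rangle\phi$ from $\rho$. Each step lowers $\|\rho\|_2^2$ by at least $\delta^2/4$. We obtain

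$$f=\sum_{l=1}^tc_lL_l\Pi^{(l)}+\rho,\qquad t\le4/\delta^2,\quad|c_l|\le1,$$

with $|\langle\rho,\phi\rangle|<\delta/2$ for all $\phi\in\mathcal D$. Up to a constant of modulus $1$, we can write $\Pi^{(l)}(\mathbf x)=\prod_i\zeta_{li}^{x_i}$ with $|\zeta_{li}|=1$.

Let $\tau=\delta^3/8$. Call $i$ *heavy* if the Fourier coefficients of some $L_l$ satisfy $\sum_{I\ni i}|\widehat L_l(I)|^2>\tau^2/8$. There are at most $8tD/\tau^2$ heavy variables, and each forms a class by itself. Cut the unit circle into $\lceil2\pi/\tau\rceil$ equal arcs, and classify every other variable $i$ by the arcs containing $\zeta_{1i},\dots,\zeta_{ti}$. The number of classes is bounded in terms of $\gamma$.

If $\sigma$ exchanges two variables of one class, then $\|L_l-L_l\circ\sigma\|_2\le\tau$ and $\|\Pi^{(l)}-\Pi^{(l)}\circ\sigma\|_\infty\le\tau$ for every $l$. Hence, for all $\phi\in\mathcal D$,

$$|\langle(f-f\circ\sigma)/2,\phi\rangle|<\delta/2+t\tau\le\delta.$$

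By (4), $\sigma\in H_\gamma(f)$. □

### 4.3 Re-encoding the Counts

Properties 3 and 4 show that a VP function depends only on the number of ones in each of boundedly many classes. We must still prove that this dependence is periodic, which excludes thresholds, for instance. The idea is to encode the counts by new variables, chosen so that translations of the counts become symmetries of a cube.

We work with sequences indexed by $\nu\to\infty$, and usually omit the index. Fix $r$ and $s$, and let $n_1,\dots,n_r\to\infty$. An **encoding** is a sequence of tuples $\ell=(\ell_1,\dots,\ell_r)$ of integer forms in disjoint sets of Boolean variables, where each $\ell_j(\mathbf y)=w_0+\sum_{i\ge1}w_iy_i$ satisfies the following conditions:

1. the weights $w_i$, $i\ge1$, are bounded independently of $\nu$;
2. at least $\varepsilon n_j$ of them equal $1$, for some fixed $\varepsilon>0$;
3. $\sum_{i\ge1}w_i^2=n_j+O(1)$ and $E\ell_j=n_j/2+O(1)$.

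The plain sums of $n_1,\dots,n_r$ variables form an encoding. Given functions $F\colon\mathbb B^s\times\mathbb Z^r\to\{-1,1\}$, which may depend on $\nu$, we write $F_\ell(\mathbf u,\mathbf y)=F(\mathbf u,\ell(\mathbf y))$. Distances between laws are taken in total variation.

**Property 5.** *Let $k$ and $\ell$ be encodings. On uniform inputs, their laws are at distance $o(1)$, and a bounded translation changes either law by $o(1)$. Moreover,*

$$\eta_{F_\ell}(\gamma/3)\le\eta_{F_k}(\gamma/2)+o(1).$$

*Proof.* Call a sequence of integer random vectors $Z$ of fixed dimension *smooth* if unit translations change its law by $O(n^{-1/2})$, where $n\to\infty$. We use the following fact: if $Z,Z'$ are smooth, and $(Z-z_\nu)/\sqrt n$ and $(Z'-z_\nu)/\sqrt n$ have the same limit law, then the distance between the laws of $Z$ and $Z'$ tends to $0$.

To see this, let $U$ be independent and uniform on the unit cube. The densities of $(Z+U-z_\nu)/\sqrt n$ are tight, and a translation by $t$ changes them by $O(|t|)$ in $L^1$. By the Kolmogorov–Riesz criterion they are relatively compact in $L^1$, so they converge in $L^1$ to the density of the limit law. The same holds for $Z'$, and $Z=\lfloor Z+U\rfloor$.

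The $r$ forms use disjoint variables, so we may compare them one at a time. Write $n=n_j$. A unit translation changes the law of a sum of $N$ fair bits by at most $(N+1)^{-1/2}$. Thus $k_j$ and $\ell_j$ are smooth, and the central limit theorem gives the first assertions.

Now fix any $\mathbf y$ with $\ell_j(\mathbf y)=z$, and draw a triple for $\mathbf y$. The pair $(\ell_j(\mathbf b),\ell_j(\mathbf c))$ is a constant plus a sum of independent bounded vectors. Both means equal $(n+z)/3+O(1)$, and the covariance matrix is

$$\frac{n+O(1)}9\begin{pmatrix}2&-1\\-1&2\end{pmatrix},$$

whatever $\mathbf y$ is. Given $\mathbf c$, the bits $b_i$ with $c_i=y_i$ are independent and fair. Except with exponentially small probability, at least $\varepsilon n/2$ of them have weight $1$. The same holds with $\mathbf b$ and $\mathbf c$ exchanged, so the pair is smooth.

This applies along every sequence of inputs. Hence, uniformly over all $\mathbf y,\mathbf y'$ with $\ell(\mathbf y)=k(\mathbf y')$, the laws of $(\ell(\mathbf b),\ell(\mathbf c))$ and $(k(\mathbf b'),k(\mathbf c'))$ are at distance $o(1)$. Since $\ell(\mathbf a)=\ell(\mathbf b)+\ell(\mathbf c)-\ell(\mathbf y)$, and likewise for $k$, we get

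$$M_{F_\ell}(\mathbf u,\mathbf y)=M_{F_k}(\mathbf u,\mathbf y')+o(1)$$

uniformly. It remains to couple uniform inputs so that $\ell(\mathbf y)=k(\mathbf y')$ with probability $1-o(1)$. □

### 4.4 A Complete Description of VP Functions

The next statement allows exceptional points, which will be needed in Section 5.

**Proposition 1.** *Let $f_\nu$ be Boolean functions of any arities, with $\eta_{f_\nu}(\gamma)\le10^{-5}\gamma^2$. Along a subsequence, there are instances $h_\nu$ of a single template $T$, of width tending to infinity, such that $d_\nu=\operatorname{dist}(f_\nu,h_\nu)$ satisfies the following.*

*(a) For each $\theta>0$ and all large $\nu$, $\ d_\nu\le\eta_{f_\nu}(\theta)+(12/\theta)^4d_\nu^3$.*

*(b) For all large $\nu$, $\ d_\nu\le2\eta_{f_\nu}(\gamma)$.*

*(c) If $d_\nu\to0$ and $\theta>\gamma(T)$, then $\liminf\eta_{f_\nu}(\theta)\ge1/|T|$.*

*Proof.* Write $\eta=\eta_f(\gamma)$ and $\kappa=10^{-4}\gamma^2$. We pass to subsequences freely and take $\nu$ large.

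*Step 1: reduction to counts.* By Properties 3 and 4, every permutation of the variables that preserves each class moves $f$ by at most $4\eta$. Let $f'$ take the majority value of $f$ on each orbit of these permutations. On an orbit with minority proportion $t\le\frac12$, two independent values of $f$ differ with probability $2t(1-t)\ge t$. Hence $\operatorname{dist}(f,f')\le4\eta$, and Property 2(b) gives $\eta_{f'}(\gamma/2)\le9\eta$.

We may assume that the number of classes is constant, and that each class size is constant or tends to infinity. Let $\mathbf u\in\mathbb B^s$ collect the variables in the classes of constant size. Let $k=(k_1,\dots,k_r)$ count the ones in the other classes, whose sizes are $n_1,\dots,n_r$. Then $f'=F_k$ for some $F$, which we extend arbitrarily to $\mathbb B^s\times\mathbb Z^r$. By Property 5, each encoding $\ell$ eventually satisfies

$$\eta_{F_\ell}(\gamma/3)\le\kappa\le(\gamma/3)^2/200.$$

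Thus Properties 3 and 4 apply to $F_\ell$ with margin $\gamma/3$.

*Step 2: approximate periods.* Fix $j\le r$, and let $R=R(\gamma/3)$. Form an encoding $\ell$ by adding to $k_j$ new variables of weights $1,2,\dots,R+1$. Two of them, of weights $w<w'$, lie in the same class. Exchanging them moves $F_\ell$ by at most $4\kappa$. They take different values with probability $\frac12$, so

$$P\big[F(\mathbf u,k+(t+w)e_j)\ne F(\mathbf u,k+(t+w')e_j)\big]\le8\kappa.$$

Here $e_j$ is the $j$-th unit vector, and $t$ is the contribution of the other new variables, which is bounded and independent of $(\mathbf u,k)$. Put $q_j=w'-w\le R$. By Property 5,

$$P\big[F(\mathbf u,k)\ne F(\mathbf u,k+q_je_j)\big]\le8\kappa+o(1).\tag{5}$$

We may assume that $q=(q_1,\dots,q_r)$ does not depend on $\nu$.

*Step 3: composing the periods.* Inequality (5) still allows $F$ to drift over distances of order $\sqrt{n_j}$. We exclude this with the group property. Fix $0<\varepsilon\le\frac12$ with $3\sqrt\varepsilon\sum_jq_j\le\kappa/2$, and consider the encoding

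$$\ell_j=X_j+q_jY_j.$$

Here $Y_j$ is a sum of $\lfloor(1-\varepsilon)n_j/q_j^2\rfloor$ variables. The form $X_j$ is a sum of $\lceil\varepsilon n_j\rceil$ other variables and of an integer that adjusts the mean.

Deleting one variable of $Y_j$ leaves an encoding. So, by (5) and Property 5, negating that variable moves $F_\ell$ by at most $8\kappa+o(1)<(\gamma/3)^2/13$. The variables of $Y_j$ play identical roles, so all these negations belong to $H_{\gamma/3}(F_\ell)$. By Property 3, *any product of them* moves $F_\ell$ by at most $4\kappa$. Taking a uniformly random product, we obtain

$$P\big[F(\mathbf u,X+qY)\ne F(\mathbf u,X+qY')\big]\le4\kappa,\tag{6}$$

where $Y'$ is an independent copy of $Y$ and products are componentwise.

Write $X=\xi+qQ$ with $0\le\xi_j<q_j$, and let $Q^0=\lfloor EQ\rfloor$. We have $E|Q_j-Q_j^0|\le\sqrt{\varepsilon n_j}+O(1)$, while a unit translation changes the law of $Y_j$ by at most $q_j\sqrt{2/n_j}$. Conditioning on $X$ shows that the laws of

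$$(\mathbf u,\xi,Q+Y,Q+Y')\quad\text{and}\quad(\mathbf u,\xi,Q^0+Y,Q^0+Y')$$

are at distance at most $3\sqrt\varepsilon\sum_jq_j+o(1)\le\kappa$.

Under the second law, the two labels in (6) differ with probability at most $5\kappa$. They are also independent and identically distributed given $(\mathbf u,\xi)$. As in Step 1, each differs from its more likely value $g(\mathbf u,\xi)$ with probability at most $5\kappa$. Returning to the first law, then to $k$, and finally to $f$, we find that $f$ differs from $g(\mathbf u,k\bmod q)$ with probability at most

$$6\kappa+o(1)+4\eta\le7\kappa.$$

*Step 4: removing the error.* Let $G=\prod_j\mathbb Z_{q_j}$. Choose $g\colon\mathbb B^s\times G\to\{-1,1\}$ anew, so that $h=g(\mathbf u,k\bmod q)$ is as close to $f$ as possible. Then $d=\operatorname{dist}(f,h)\le7\kappa$. We may assume that $T=(s,G,g)$ does not depend on $\nu$. The width of $h$ tends to infinity.

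Let $h'=\operatorname{sign}V_T(\mathbf u,k\bmod q)$, with $\operatorname{sign}0=1$. Fix $\theta>0$. By Property 1, eventually $|V_h-V_T|\le\theta/2$ everywhere. Therefore $h'(\mathbf x)=f(\mathbf x)$ whenever $M_f(\mathbf x)\ge\theta$ and $|V_f-V_h|(\mathbf x)<\theta/2$. The minimality of $d$ and (3) give

$$d\le\operatorname{dist}(f,h')\le\eta_f(\theta)+(12/\theta)^4d^3.$$

This is (a). Taking $\theta=\gamma$ gives (b), because $(12/\gamma)^4(7\kappa)^2<\frac12$.

Finally, if $d\to0$, Properties 1 and 2 show that $M_f-(gV_T)(\mathbf u,k\bmod q)$ tends to $0$ in probability. Each element of $\mathbb B^s\times G$ has limiting probability $1/|T|$, and (c) follows. □

We can now solve Problem 1.

**Proposition 2.** *For every $\gamma$ there is a finite set $\mathcal T_\gamma$ of templates of margin at least $\gamma$ such that every $\gamma$-VP function, in any dimension, is a wide instance of a member of $\mathcal T_\gamma$. Conversely, all wide instances of these templates are $\gamma/2$-VP.*

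*Moreover, there is $K(\gamma)$ such that every $f$ with $\eta_f(\gamma)\le10^{-5}\gamma^2$ is within distance $2\eta_f(\gamma)$ of a function of index at most $K(\gamma)$.*

*Proof.* The converse follows from Property 1. Enumerate the templates of margin at least $\gamma$, up to isomorphism. If no finite set suffices, choose a $\gamma$-VP function $f_\nu$ that is not a wide instance of any of the first $\nu$. Apply Proposition 1. By (b), $f_\nu=h_\nu$ eventually. By (c) with $\theta=\gamma$, we have $\gamma(T)\ge\gamma$. So $f_\nu$ is eventually a wide instance of $T$, a contradiction.

If $K(\gamma)$ did not exist, we could choose $f_\nu$ satisfying the hypothesis but with no such approximation of index at most $\nu$. This contradicts (b), since every instance of $T$ has the form (1) over $\mathbb Z_2^s\times G$. □

### 4.5 The Extent of the Class

A section of a function is obtained by fixing some variables. The description of AP functions in [Couceiro *et al.*, 2017] rests on a few forbidden sections. For the vote, no section is forbidden once the margin is small enough.

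**Proposition 3.** *Every function of index $n$ is a section of a $\frac3{8n^2}$-VP function. Hence a family of functions has bounded index if and only if, for some $\gamma$, it consists of sections of $\gamma$-VP functions. Furthermore, $K\big(\frac3{8n^2}\big)\ge2^n$.*

*Proof.* Let $f$ have the form (1) with $|G|=n$. On $G'=G\times\mathbb Z_2^G$, define

$$g'(z,\mathbf y)=g(z)(-1)^{y_z},$$

and let $T=(0,G',g')$. Since $g'$ has mean zero, only the cubic term of (2) contributes to $V_T(z,\mathbf y)$. Its average over the two random vectors of $\mathbb Z_2^G$ vanishes unless $z'+z''-z=z'=z''$, that is, unless $z'=z''=z$. It follows that $V_T=3g'/(4n^2)$.

Give the variables of $f$ the weights $(w_i,\mathbf 0)$, and add enough variables to obtain a wide instance of $T$. Setting the added variables to $0$ gives back $f$. The equivalence follows from Proposition 2, since taking a section does not increase the index.

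Finally, take a wide instance with two blocks of variables, each containing every element of $G'$ as a weight. Fixing the first block yields at least $2^n$ distinct sections, because the translates of $g'$ by $\{0\}\times\mathbb Z_2^G$ are distinct. A function of index $K$ has at most $K$ such sections. □

On the other hand, a monotone $\gamma$-VP function depends on at most $K(\gamma)^2$ variables. Indeed, suppose that a weight $w$ occurs at least $|G|$ times in (1). With the other variables fixed, $t\mapsto g(z+tw)$ is monotone on a range containing a full period, so it is constant.

The description also separates the Standard modeling from that of [Klein, 1983], which [Couceiro *et al.*, 2017] found empirically weaker although it has the same AP functions. In Klein's modeling, $\mathbf a=\mathbf b\oplus\mathbf c\oplus\mathbf x$ with $\mathbf b,\mathbf c$ arbitrary, and a triple votes for the product of its labels. The mean vote is then $\sum_I\widehat f(I)^3\chi_I(\mathbf x)$, where the $\chi_I$ are the parity functions. The terms with $|\widehat f(I)|<\gamma$ contribute less than $\gamma$ in absolute value. So a function with margin $\gamma$ in this modeling is determined by at most $\gamma^{-2}$ parities, and the groups $\mathbb Z_2^k$ already give all examples.

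For $\mathrm{MOD}_3$, expanding in cube roots of unity shows that $\widehat f(\emptyset)\to-\frac13$ and that all other coefficients are $O((\sqrt3/2)^m)$. Its distance to the affine functions thus tends to $\frac13$, and Klein's mean vote tends uniformly to $-\frac1{27}$. Klein's mean vote has the wrong sign on a third of the universe, whereas the Standard one has the right sign everywhere.

## 5 Random Samples & Approximate VP Functions

The margin is defined from all triples, while a sample contains very few of them. This leads to **Problem 2**: which functions are recovered, exactly or approximately, from a random sample of a given intensity?

### 5.1 Counting the Voters

Let $\alpha_{\mathbf x}$ and $\beta_{\mathbf x}$ be the proportions of right and wrong triples for $\mathbf x$, so that $M_f(\mathbf x)=\alpha_{\mathbf x}-\beta_{\mathbf x}$. Let $\mathcal H_{\mathbf x}$ be the family of sets $\{\mathbf a,\mathbf b,\mathbf c\}$ arising from triples for $\mathbf x$ with $\mathbf b,\mathbf c\ne\mathbf x$. Each such set has three elements and corresponds to two triples with the same vote. It is a **voter** if it is contained in $S$.

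**Property 6.** *Let $\lambda\le m^2$ and $Z\subseteq\mathbb B^m$. Up to an error $O(|Z|^2\,0.81^m)$ in total variation, the sample avoids $Z$, and the numbers of right and wrong voters at the points $\mathbf x\in Z$ are independent Poisson variables of means $\lambda\alpha_{\mathbf x}$ and $\lambda\beta_{\mathbf x}$.*

*Proof.* Since $\mathbf x=\mathbf a\oplus\mathbf b\oplus\mathbf c$, the families $\mathcal H_{\mathbf x}$ are disjoint, and two points lie together in at most one member of each family. A point at Hamming distance $t$ from $\mathbf x$ lies in at most $2^t+2^{m-t}$ members of $\mathcal H_{\mathbf x}$. The sum of the squares of these degrees is at most

$$2\sum_t\binom mt(4^t+4^{m-t})=4\cdot5^m.$$

By Cauchy–Schwarz, at most $4\cdot5^m$ pairs in $\mathcal H_{\mathbf x}\times\mathcal H_{\mathbf x'}$ intersect. At most $3^{m+1}$ of them share two points.

We apply the Chen–Stein bound [Arratia *et al.*, 1989, Theorem 2] to the indicators $I_e$ of the events $e\subseteq S$. It states that their joint law is within $O(b_1+b_2)$ of that of independent Poisson variables with the same means. Here $b_1$ sums $EI_e\,EI_{e'}$ over intersecting pairs, and $b_2$ sums $E[I_eI_{e'}]$ over distinct intersecting pairs. As $5/3^{5/3}<0.81$,

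$$b_1+b_2=O\big(|Z|^2(5^mp^5+3^mp^4)\big)=O(|Z|^2\,0.81^m).$$

The omitted triples change each mean by $O(\lambda(2/3)^m)$, and $S$ meets $Z$ with probability at most $|Z|p$. □

Let $X,Y$ be independent Poisson variables of means $\lambda\alpha_{\mathbf x},\lambda\beta_{\mathbf x}$, and write $M=M_f(\mathbf x)$. In this model, the probability $\pi(\mathbf x)$ of not recovering $\mathbf x$ lies between $\frac12P[X\le Y]$ and $P[X\le Y]$. We have

$$\pi(\mathbf x)\ge\tfrac14e^{-\lambda\max(M,0)},\tag{7}$$

because $X$ is stochastically dominated by a copy of $Y$ plus an independent Poisson variable of mean $\lambda\max(M,0)$. Chernoff's bound has exponent $\lambda(\sqrt{\alpha_{\mathbf x}}-\sqrt{\beta_{\mathbf x}})^2\ge\lambda M^2/2$, so

$$\pi(\mathbf x)\le e^{-\lambda M^2/2}\ \text{ if }M>0,\qquad1-\pi(\mathbf x)\le e^{-\lambda M^2/2}\ \text{ if }M<0.\tag{8}$$

### 5.2 Error-free Extension

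**Proposition 4.** *Let $f_m\colon\mathbb B^m\to\{-1,1\}$ for $m\ge1$. If $\lambda\le m/20$, the probability that the extension covers $\mathbb B^m$ tends to $0$. Furthermore, the following are equivalent.*

*(i) For some $C$, a sample of intensity $Cm$ reconstructs $f_m$ with probability tending to $1$.*

*(ii) For some $C$, this probability has a positive lower limit.*

*(iii) For some $\gamma$, the function $f_m$ is $\gamma$-VP for all large $m$.*

*(iv) There is a finite set of winning templates such that, for all large $m$, the function $f_m$ is a wide instance of one of them.*

*Under (iii), one may take $C=15/\gamma^2$.*

*Proof.* Take a set $Z$ of $\lfloor1.1^m\rfloor$ points. The error in Property 6 tends to $0$, since $1.1^2\cdot0.81<1$. In the Poisson model with $\lambda\le m/20$, each point of $Z$ independently receives no vote with probability at least $e^{-m/20}$. As $1.1>e^{1/20}$, the first assertion follows.

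Clearly (i) implies (ii). The equivalence of (iii) and (iv) follows from Property 1 and Proposition 2.

*(ii) implies (iii).* Put $\gamma=\min(1,1/(20C))$. If $\lfloor1.1^m\rfloor$ points have margin below $\gamma$, then Property 6 and (7) bound the probability of reconstruction by

$$\big(1-\tfrac14e^{-m/20}\big)^{\lfloor1.1^m\rfloor}+o(1)=o(1).$$

Hence $\eta_{f_m}(\gamma)\le0.55^m$ for all large $m$.

Suppose that infinitely many $f_m$ fail to be $\gamma/2$-VP, and apply Proposition 1 to them. By (b), $f_m$ and $h_m$ differ at no more than $2\cdot1.1^m$ points. By (c), $\gamma(T)\ge\gamma$, so $h_m$ has margin at least $\gamma-o(1)$ everywhere.

Each member of a random triple for $\mathbf x$ takes any given value with probability at most $(2/3)^m$. Therefore

$$\max_{\mathbf x}|V_{f_m}(\mathbf x)-V_{h_m}(\mathbf x)|\le12\cdot1.1^m(2/3)^m=o(1).$$

At a point where $f_m\ne h_m$, the margin of $f_m$ is thus at most $-\gamma+o(1)$. By Property 6 and (8), that point is recovered with probability $o(1)$. So (ii) forces $f_m=h_m$ for all large $m$ in the subsequence. These functions are $\gamma/2$-VP, a contradiction.

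*(iii) implies (i).* Let $\lambda=15m/\gamma^2$ and fix $\mathbf x$. It suffices to show that the right voters outnumber the wrong ones except with probability $o(2^{-m})$. Their expected numbers $\mu_+,\mu_-\le\lambda$ satisfy $\mu_+-\mu_-\ge\gamma\lambda-o(1)$.

Let $X$ be the number of right voters, and $Y_0$ the largest number of pairwise disjoint wrong voters. By [Janson *et al.*, 2000, Theorem 2.14 and Lemma 2.46],

$$P[X\le\mu_+-t]\le e^{-t^2/(2\Delta)},\qquad P[Y_0\ge\mu_-+t]\le e^{-t^2/(2\mu_-+2t/3)}.$$

Here $\Delta$ sums $E[I_eI_{e'}]$ over ordered intersecting pairs of right members of $\mathcal H_{\mathbf x}$, including equal ones. The proof of Property 6 gives $\Delta\le\lambda+o(1)$. For $t=\gamma\lambda/3$, both bounds are at most $e^{-\gamma^2\lambda/20}=e^{-3m/4}=o(2^{-m})$.

It remains to control overlaps. The members of $\mathcal H_{\mathbf x}$ through a given point are disjoint outside that point. As $2/3^{2/3}<0.97$, the probability that some point lies in $50$ voters is at most

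$$2^m(2^{m+1}p^2)^{50}=O\big((2\cdot0.97^{50})^m\big)=o(2^{-m}).$$

The probability that there are four pairs of overlapping voters with pairwise disjoint unions is at most

$$(4\cdot5^mp^5)^4=O(0.81^{4m})=o(2^{-m}).$$

Outside these events, a maximal family of such pairs covers at most $15$ points. Deleting the at most $750$ voters through these points leaves pairwise disjoint voters. So there are at most $Y_0+750$ wrong voters, and the right label wins by at least $\gamma\lambda/3-751>0$. □

Thus **the functions reconstructed from $O(m^{1/3}(8/3)^{m/3})$ random examples are exactly the wide instances of finitely many winning templates**, and no function is reconstructed from a sample of smaller order. The function $\mathrm{MOD}_3$ qualifies, although about two in seven of its suggested labels are wrong. By Section 4.5, the majority function does not.

### 5.3 Learning Curves

We now keep $\lambda$ fixed and tolerate errors. Let $\operatorname{err}_\lambda(f)$ be the expected proportion of points that are not recovered. This corresponds to $1-\omega$ in the notation of [Couceiro *et al.*, 2017], except that points left outside the extension also count as errors.

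If $f$ is within distance $\varepsilon\le\gamma^2/144$ of a $\gamma$-VP function, then Property 2(b), Property 6 and (8) give

$$\operatorname{err}_\lambda(f)\le2\varepsilon+e^{-\lambda\gamma^2/8}+O(0.81^m).\tag{9}$$

Our last result shows that there is no other way to obtain fast decay. Its assumption on the existence of limits only serves to make the choice of a subsequence harmless.

**Proposition 5.** *Suppose that $\mathcal E(\lambda)=\lim_m\operatorname{err}_\lambda(f_m)$ exists for every $\lambda>0$. The following are equivalent.*

*(i) $\mathcal E(\lambda)=o(\lambda^{-2})$ as $\lambda\to\infty$.*

*(ii) For some $c>0$, $\ \mathcal E(\lambda)\le e^{-c\lambda}$ for all $\lambda$.*

*(iii) Along a subsequence, $f_m$ is at distance $o(1)$ from wide instances of a single winning template.*

*Proof.* By (9), (iii) implies (ii), which implies (i). Assume (i), and let $\eta^*(\theta)=\limsup_m\eta_{f_m}(\theta)$. Property 6 and (7), with $\lambda=1/\theta$, give

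$$\eta^*(\theta)\le4e\,\mathcal E(1/\theta)=o(\theta^2)\qquad(\theta\to0).$$

Choose $\gamma$ such that $\eta^*(\theta)\le10^{-6}\theta^2$ for all $\theta\le\gamma$. Apply Proposition 1, and pass to a subsequence on which $d_\nu\to d$. By (b), $d\le2\cdot10^{-6}\gamma^2$.

If $d>0$, take $\theta=15\sqrt d\le\gamma$ in (a). In the limit,

$$d\le225\cdot10^{-6}\,d+(4/5)^4d<d,$$

which is impossible. Hence $d=0$. Finally, choose $\theta>0$ with $\eta^*(\theta)<1/|T|$. By (c), $\gamma(T)\ge\theta$. So $T$ is winning, and the instances $h_\nu$ are eventually wide. □

## 6 Conclusion and Future Works

Unanimity of analogical inference characterizes the affine functions. We have shown that a clear majority characterizes a much larger class, the wide instances of winning templates over finite abelian groups. This class governs both error-free extension from random samples of minimal order and exponential decay of the error rate. It also distinguishes the Standard modeling from Klein's, which unanimity cannot do.

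Three questions remain open. First, our compactness argument gives no explicit upper bound on $K(\gamma)$, and Proposition 3 only shows that it is at least exponential in $\gamma^{-1/2}$. Second, we do not know the best exponent in Proposition 5(i). Third, the results on samples are asymptotic and concern Boolean attributes, so they do not apply directly to the small nominal benchmarks that first raised the question. The inverse theorem holds over all finite alphabets, which makes a nominal version of Proposition 2 a natural next step.
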